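# Sampling bandlimited signals on graphs with few filterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many graph filtering operations are needed to find a sampling set for $k$-bandlimited signals. We prove that $\Theta(\log k/\log(m/k))$ filterings are necessary and sufficient to find a stable set of $m$ nodes, for $Ck\le m\le k^2$, whatever the size of the graph. In particular, $O(\log k)$ filterings yield $O(k)$ nodes, and $k\log k$ nodes cost $\Theta(\log k/\log\log k)$ filterings. For a fixed number $L$ of filterings, the optimal number of nodes is of order $k^{1+2/L}$. This order is attained by the estimator of Puy, Tremblay, Gribonval and Vandergheynst, even with a single random signal. The lower bound holds for all adaptive procedures and all filters.

## 1. Introduction

Data attached to the nodes of a network often vary slowly along its edges. A standard model for such data is the space of $k$-bandlimited signals, spanned by the first $k$ eigenvectors of the graph Laplacian. These signals are determined by their values on $k$ well-chosen nodes [1, 2]. Such nodes are easy to find from the eigenvectors, but these are out of reach when $k$ and the number of nodes $n$ are large.

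Puy, Tremblay, Gribonval and Vandergheynst [3] proposed a way around this difficulty. They apply a low-pass filter to $O(\log n)$ random signals and draw nodes in proportion to the energy of the outputs. This energy estimates the local graph coherence at every node, and $O(k\log k)$ draws then embed all $k$-bandlimited signals.

The method uses two resources, filterings and samples. It is natural to ask how one can be exchanged for the other. Is a single filtering of any use on an arbitrarily large graph? Can the filterings be used more efficiently if each input depends on the previous outputs?

### 1.1. Main contributions

Let $m^*(k,L)$ be the smallest size of a stable sampling set that can be found on every graph with $L$ filterings (see Definition 1.2). We prove that, for all $k\ge2$ and $L\geq 1$,
$$
c\,k^{1+2/L}\ \le\ m^*(k,L)\ \le\ C\min\{L\,k^{1+2/L},\ k^{1+C/L}\}. \tag{1}
$$
For large $k$, this gives the following values.

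| Number of nodes | Filterings necessary and sufficient |
|---|---|
| $Ck^3$ | $1$ |
| $Ck^2$ | $2$ |
| $k\log k$ | $\Theta(\log k/\log\log k)$ |
| $Ck$ | $\Theta(\log k)$ |

First, we determine the number of samples needed by the method of [3] when it is run with $L$ random signals. Second, we design an adaptive procedure which reaches $O(k)$ samples with $O(\log k)$ filterings, and so reduces both costs of that method. Finally, we prove the lower bound in (1).

Let us mention the closest earlier results. Squared local coherences are leverage scores, whose estimation by random projections goes back to [4, 5]. It is known that $O(1/\gamma)$ Gaussian vectors estimate all of them within a factor $n^\gamma$ [6, 7, 8], which leads to $n^{O(1/L)}k\log k$ samples. Our bound does not involve $n$ and has the exact exponent.

Stable sets of size $O(k)$ exist by [9]. Randomised and fast constructions are given in [10–14]. These provide two-sided bounds, whereas our adaptive procedure provides only the lower bound needed for recovery. We are not aware of an earlier construction with $O(\log k)$ applications of the projector, nor of a lower bound on this number.

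### 1.2. Notations and definitions

We consider an undirected weighted graph on $n$ nodes. Its Laplacian $\mathsf L$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$. We assume that $k\ge2$ and $\lambda_k<\lambda_{k+1}$. The matrix $U_k\in\mathbb R^{n\times k}$ contains the first $k$ orthonormal eigenvectors, and $\Pi:=U_kU_k^\top$ is the ideal low-pass filter.

With $\boldsymbol\delta_i$ the $i$th coordinate vector, we set
$$
a_i:=U_k^\top\boldsymbol\delta_i,\qquad \ell_i:=\|a_i\|^2,\qquad G(w):=\sum_i w_i\,a_ia_i^\top\quad(w\in\mathbb R^n).
$$
Thus $\sqrt{\ell_i}$ is the local graph coherence of [3], $\sum_ia_ia_i^\top=I$ and $\sum_i\ell_i=k$. Norms without a subscript are Euclidean or spectral. The letters $c,C$ denote positive absolute constants whose values may change. A *uniqueness set* is a set of nodes on which no nonzero element of $\mathrm{span}(U_k)$ vanishes identically.

**Definition 1.1 (Selection procedure).** A selection procedure with $L$ filterings is a measurable randomised algorithm which is given $n$, $k$ and $\lambda_k$. It accesses the graph only by computing $h(\mathsf L)r$ for at most $L$ pairs of a filter $h$ and a signal $r$. Each pair may depend on the previous outputs. The procedure returns weights $w\in[0,\infty)^n$, whose support $S$ is the sampling set.

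**Definition 1.2 (Stability).** The procedure is stable with $m$ nodes if, on every graph, $\mathbb E w_i\le1$ for all $i$ and, with probability at least $9/10$,
$$
|S|\le m\quad\text{and}\quad\sum_iw_ix_i^2\ge\tfrac18\|x\|^2\quad\text{for all }x\in\mathrm{span}(U_k). \tag{2}
$$
We denote by $m^*(k,L)$ the smallest $m$ for which such a procedure with $L$ filterings exists.

This definition ensures robust recovery. Let $f\in\mathbb R^n$ be any fixed signal, and let $x^*$ minimise $\sum_iw_i(x_i-f_i)^2$ over $\mathrm{span}(U_k)$. On the event $\mathcal E$ where (2) holds, $\|x^*-\Pi f\|^2\le8\sum_iw_i(f-\Pi f)_i^2$. Hence
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|x^*-f\|^2\big]\le9\,\|f-\Pi f\|^2 .
$$

### 1.3. Outline

In Section 2, we analyse sampling with few random signals. In Section 3, we present the adaptive procedure. In Section 4, we state the lower bound and deduce (1). We conclude in Section 5. The proofs are in the appendices.

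## 2. Sampling with few random signals

### 2.1. The sampling procedure

Let $h$ be a filter with $|h(\lambda_j)|\ge1$ for all $j\le k$, and let $\kappa:=\sum_{j=1}^nh(\lambda_j)^2$. For the ideal filter, $\kappa=k$. We draw independent standard Gaussian vectors $r^1,\dots,r^L$, compute $y^l=h(\mathsf L)r^l$ and set, following [3],
$$
\tilde p_i:=\frac{\sum_{l=1}^L(y_i^l)^2}{\sum_{l=1}^L\|y^l\|^2}.
$$
The nodes $\omega_1,\dots,\omega_m$ are then drawn independently from $\tilde p$.

### 2.2. Any number of random signals gives a stable embedding

**Theorem 2.1 (Restricted isometry property).** *Let $L\ge1$ and $\delta,\epsilon\in(0,1)$. With probability at least $1-\epsilon$,*
$$
(1-\delta)\|x\|^2\le\frac1m\sum_{j=1}^m\frac{x_{\omega_j}^2}{\tilde p_{\omega_j}}\le(1+\delta)\|x\|^2
$$
*for all $x\in\mathrm{span}(U_k)$, provided that*
$$
m\ \ge\ \frac{C}{\delta^2}\,L\,\kappa\left(\frac{k}{\delta\epsilon}\right)^{2/L}.
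$$

*Proof.* See Appendix A.

This theorem calls for three remarks.

- The size of the graph plays no role. With the ideal filter, one random signal and $O(k^3)$ samples are enough. So are $\lceil\log k\rceil$ signals and $O(k\log k)$ samples.
- The result does not follow from a bound on the graph weighted coherence $\max_i(\ell_i/\tilde p_i)^{1/2}$. On a long cycle with $k=3$ and $L=1$, this quantity is huge whenever the filtered signal changes sign. The proof replaces the maximum by an average weighted by $\ell_i$.
- The theorem covers polynomial filters. Their quality enters only through $\kappa$.

### 2.3. Limits of this procedure

For the ideal filter, the dependence on $k$ and $L$ is sharp when $L\le\log k$.

**Proposition 2.2.** *Consider the combinatorial Laplacian of a graph with $k$ connected components, and the ideal filter. The probability that $\{\omega_1,\dots,\omega_m\}$ is a uniqueness set is at most*
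$$
\frac ek\left(1+\frac{2m}{(k-1)L}\right)^{L/2}.
$$

*Proof.* See Appendix A.

This procedure therefore always needs $\Omega(k\log k)$ samples, and it attains that order only if $L=\Omega(\log k)$. Adaptivity removes both restrictions.

## 3. Adaptive sampling

### 3.1. Principle of the method

We proceed in two stages. The first stage builds weights $w'$ such that all but a small fraction of the eigenvalues of $G(w')$ are close to $1$. It is a version of the barrier method [9] in the randomised form of Lee and Sun [10]. We replace the barrier by a polynomial of low degree, which is cheap to evaluate but lets some eigenvalues escape.

The second stage repairs the eigenvalues which are too small. There are few of them, so we can oversample their eigenspace by a large factor $K$. Crude estimates of its local coherences then suffice, and these require only $O(1+\log k/\log K)$ random signals. Each signal costs $O(\log K/\log R)$ filterings, where $R$ is the overall oversampling factor. The two factors $\log K$ cancel.

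Both stages use the same estimator. Let $X=G(z)$ for a known vector $z$, and let $H=\sum_{p=0}^dc_p^2X^{2p}$. Starting from $y=0$, we repeat
$$
y\leftarrow\Pi\big(c_pr^p+\mathrm{diag}(z)\,y\big),\qquad p=d,\dots,0,
$$
with independent standard Gaussian vectors $r^p$. The result is $y=U_k\sum_pc_pX^pU_k^\top r^p$, so $y_i$ is centred Gaussian with variance $a_i^\top Ha_i$. Averaging $y_i^2$ over $J$ independent runs costs $J(d+1)$ filterings and gives
$$
\mathrm{Est}_J(H)_i=\xi_i\;a_i^\top Ha_i,\qquad \xi_i\sim\chi^2_J/J. \tag{3}
$$
The variables $\xi_i$ are dependent in general.

### 3.2. The complete algorithm

Below, $\mathrm{Poi}(\cdot)$ denotes a fresh Poisson variable with the given mean, and $0/0:=0$.

> **Algorithm 1.** *Input:* an oversampling factor $R$.
>
> 1. Set $\Lambda=\log(2k)$, $K=R\Lambda^8$, $d=\lceil2\log K/\log R\rceil$, $\eta=1/(2d\,16^d)$ and $w'=0$.
> 2. For $t=0,\eta,2\eta,\dots,1-\eta$:
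>    - set $\beta_t=8e^t/\sqrt R$ and $Y_t=(G(w')-tI)/\beta_t$;
>    - compute $\mu=R\,\mathrm{Est}_{8d}\big(\sum_{p=0}^dY_t^{2p}\big)$;
>    - add $\mathrm{Poi}(\eta\mu_i)/\mu_i$ to $w_i'$, for each $i$.
> 3. Set $X=G(w')-I$, $J_1=\lceil4\log(1600k)/\log R\rceil$ and $J_2=\lceil4\log(1600k)/\log K\rceil$.
> 4. Compute $\mu=R\,\mathrm{Est}_{J_1}(I)+K\,\mathrm{Est}_{J_2}\big((2X)^{2d}\big)$, and set $w_i''=\mathrm{Poi}(\mu_i)/\mu_i$.
>
> *Output:* $w=(w'+w'')/2$.

The matrices $Y_t$ and $X$ are never formed. Each filtering is accompanied by $O(n)$ scalar operations and random draws.

**Theorem 3.1.** *There is an absolute constant $R_0$ such that, for every $R\ge R_0$, Algorithm 1 is stable with $900Rk$ nodes and applies the ideal low-pass filter at most*
$$
C\left(1+\frac{\log k}{\log R}\right)
$$
*times.*

*Proof.* See Appendix B.

## 4. Optimality

We now show that the number of filterings cannot be reduced by more than a constant factor, even if one only asks for a uniqueness set.

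**Theorem 4.1.** *Let $L\ge1$ and $m\ge k$ be integers. For every selection procedure with $L$ filterings, there is a connected weighted graph on $32m$ nodes for which*
$$
\mathbb P\big(|S|\le m\text{ and }S\text{ is a uniqueness set}\big)\le\frac1k\left(\frac{Cm}{k}\right)^{L/2}.
$$

*Proof.* See Appendix C.

In the hard instances, the bandlimited space is random and contains about $k/2$ sparse signals. A uniqueness set must meet the support of each of them. Informally, each filtering leaves a given sparse signal unnoticed with probability of order $\sqrt{k/m}$. One of them is thus missed unless $k(k/m)^{L/2}$ is bounded.

Sparse vectors planted in a random subspace are a classical model, see, e.g., [15]. The use of rotation invariance against adaptive queries is also standard [16, 17]. Our main step is to compare the outputs of the filterings with and without one extra planted signal.

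**Corollary 4.2.** *The bounds (1) hold. For $Ck\le m\le k^2$, the least number of filterings of a procedure which is stable with $m$ nodes is $\Theta(\log k/\log(m/k))$.*

*Proof.* Condition (2) implies that $S$ is a uniqueness set, so Theorem 4.1 gives the lower bound. For the first upper bound, apply Theorem 2.1 with the ideal filter, $\delta=1/2$, $\epsilon=1/10$ and $w_i=\#\{j:\omega_j=i\}/(m\tilde p_i)$.

Let $C_1$ be the constant in Theorem 3.1. If $L\ge2C_1$, the choice $R=\max\{R_0,k^{2C_1/L}\}$ gives the second upper bound. If $L<2C_1$, it follows from the first. Solving (1) for $L$ gives the last claim. ∎

## 5. Conclusion and perspectives

We determined, up to an absolute constant, the number of filterings needed to find a stable sampling set of any size $m\ge Ck$. For fixed $L$, the method of [3] is optimal up to a constant. For sample sizes of order $k\log k$ or less, adaptive filtering is strictly more powerful.

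Our model has limits. Algorithm 1 assumes an ideal filter with a known cut-off, and the constants in its analysis are too large for practical use. The lower bound uses dense graphs with a small relative spectral gap, and it does not apply to algorithms which read the edges.

Two questions remain open. The first is whether the factor $L$ can be removed from (1). The second is whether $O(\log k)$ filterings can give a two-sided restricted isometry with $O(k)$ nodes.

## Appendix A - Proof of the results in Section 2

We start with two lemmas, which are also used in Appendix B. They hold for any finite family of nonzero vectors $a_i\in\mathbb R^k$ with $\sum_ia_ia_i^\top\preceq I$. We write $\ell_i=\|a_i\|^2$ and $Q_i=a_ia_i^\top/\ell_i$. Zero vectors contribute nothing to our sums and are always discarded.

A partition $\mathcal P$ of $\{1,\dots,s\}$ is *admissible* if all its blocks have at least two elements. Let $\mathcal B(\alpha)$ be the block containing $\alpha$. For a symmetric matrix $Y$, integers $j_\alpha\ge0$ and numbers $z_i>0$, define
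$$
T_{\mathcal P}:=\sum_{(i_{\mathcal B})_{\mathcal B\in\mathcal P}}\ \prod_{\mathcal B\in\mathcal P}\ell_{i_{\mathcal B}}z_{i_{\mathcal B}}^{|\mathcal B|-1}\ \operatorname{tr}\big(Q_{i_{\mathcal B(1)}}Y^{j_1}\cdots Q_{i_{\mathcal B(s)}}Y^{j_s}\big).
$$
The next lemma is a rank-one variant of the trace inequality for partitions of Brailovskaya and van Handel [18]. Like theirs, it is proved by interpolation.

**Lemma A.1.** *Let $\mathcal P$ be admissible, $D=\sum_\alpha j_\alpha+s-|\mathcal P|$ and $\theta=\sum_\alpha j_\alpha/D$. Then*
$$
|T_{\mathcal P}|\le\big(\operatorname{tr}|Y|^D\big)^\theta\Big(\sum_i\ell_iz_i^D\Big)^{1-\theta}.
$$

*Proof.* Replace the $Y^{j_\alpha}$ by arbitrary complex matrices $M_\alpha$, and the $z^{|\mathcal B|-1}$ by arbitrary complex functions $f_{\mathcal B}$. This defines a multilinear form $T$. Consider the operator
$$
\sum_{(i_{\mathcal B})}\prod_{\mathcal B}\ell_{i_{\mathcal B}}f_{\mathcal B}(i_{\mathcal B})\;Q_{i_{\mathcal B(1)}}M_1\cdots M_{s-1}Q_{i_{\mathcal B(s)}}.
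$$
Read from right to left, it is a composition of the $M_\alpha$ and of the following maps, each acting as the identity on the indices of the other blocks:

- at the rightmost position of a block, $x\mapsto(\sqrt{\ell_i}\,Q_ix)_i$;
- at an interior position, $(x_i)_i\mapsto(Q_ix_i)_i$;
- at the leftmost position, $(x_i)_i\mapsto\sum_if_{\mathcal B}(i)\sqrt{\ell_i}\,Q_ix_i$.

Since $\sum_i\ell_iQ_i\preceq I$, these maps have norms at most $1$, $1$ and $\|f_{\mathcal B}\|_\infty$. By cyclicity of the trace we obtain, for every $\alpha$,
$$
|T|\le\|M_\alpha\|_1\prod_{\alpha'\ne\alpha}\|M_{\alpha'}\|\prod_{\mathcal B}\|f_{\mathcal B}\|_\infty, \tag{4}
$$
where $\|\cdot\|_1$ is the trace norm.

Next, fix the index $i$ of one block $\mathcal B$ and absorb its projectors $Q_i$ into the neighbouring matrices. One of the new matrices has rank at most one, so its trace norm equals its spectral norm. We apply (4) to the remaining blocks, or $|\operatorname{tr}M|\le\|M\|_1$ if none remains. Summing over $i$ gives
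$$
|T|\le\Big(\sum_i\ell_i|f_{\mathcal B}(i)|\Big)\prod_{\mathcal B'\ne\mathcal B}\|f_{\mathcal B'}\|_\infty\prod_\alpha\|M_\alpha\|.
$$

Now restrict the $M_\alpha$ to be diagonal in an eigenbasis of $Y$. Then $T$ is a multilinear form on ordinary $L^p$ spaces, with counting measure for the $M_\alpha$ and measure $(\ell_i)$ for the $f_{\mathcal B}$. Its norm is at most $1$ whenever one exponent is $1$ and the others are $\infty$. By repeated use of the multilinear Riesz–Thorin theorem [19], its norm is at most $1$ whenever the reciprocals of the exponents sum to $1$. We choose the exponents $D/j_\alpha$ and $D/(|\mathcal B|-1)$. ∎

**Lemma A.2.** *Let $N_i$ be independent Poisson variables with means $\tau\ell_i/z_i$, and let $\Delta=\sum_i(N_i-\mathbb EN_i)z_iQ_i$. Then*
$$
\mathbb E\operatorname{tr}(\Delta Y^{j_1}\cdots\Delta Y^{j_s})=\sum_{\mathcal P\text{ admissible}}\tau^{|\mathcal P|}\,T_{\mathcal P}. \tag{5}
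$$
*If $\tau=1$, then for every integer $p\ge1$,*
$$
\mathbb E\operatorname{tr}\Delta^{2p}\le6^p\sum_i\ell_i\max\{(pz_i)^p,(pz_i)^{2p}\}. \tag{6}
$$

*Proof.* The variables $(N_i-\mathbb EN_i)z_i$ are independent and centred. Their cumulants of order $r\ge2$ are $\tau\ell_iz_i^{r-1}$. Identity (5) is therefore the moment–cumulant formula.

For $\tau=1$, Lemma A.1 gives $\mathbb E\operatorname{tr}\Delta^{2p}\le\sum_i\ell_i\sum_{\mathcal P}z_i^{2p-|\mathcal P|}$. An admissible partition has $b\le p$ blocks, and there are at most $b^{2p}/b!\le e^pp^{2p-b}$ partitions with $b$ blocks. We conclude using $pe^p\le6^p$. ∎

We also use three standard facts about $\xi\sim\chi_J^2/J$:
$$
\mathbb P(\xi\le x)\le(ex)^{J/2},\qquad\mathbb E\xi^J\le3^J,\qquad\mathbb E\xi^{-j}=\prod_{l=1}^j\frac J{J-2l}\le2^j\quad(j\le J/4). \tag{7}
$$

*Proof of Theorem 2.1.* We first show that, for $\ell_i>0$ and $t>0$,
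$$
\mathbb P(\kappa\tilde p_i/\ell_i\le t)\le(12et)^{L/2}. \tag{8}
$$
Let $u$ be the unit vector along $h(\mathsf L)\boldsymbol\delta_i$, and set
$$
\xi=\frac1L\sum_l\langle u,r^l\rangle^2,\qquad\zeta=\frac1{\kappa L}\sum_l\|h(\mathsf L)(I-uu^\top)r^l\|^2 .
$$
These two variables are independent. The variable $\zeta$ is a combination of $\chi^2_L/L$ variables with nonnegative coefficients of sum at most $1$. By convexity and (7), $\mathbb E\zeta^{L/2}\le3^{L/2}$.

Since $\|h(\mathsf L)\boldsymbol\delta_i\|^2\ge\ell_i$ and $\|h(\mathsf L)u\|^2\le\kappa$, we have $\kappa\tilde p_i/\ell_i\ge\xi/(2\xi+2\zeta)$. For $t\le1/4$, the event in (8) thus implies $\xi\le4t\zeta$, and (8) follows from (7). For $t>1/4$, it is trivial.

We now condition on $\tilde p$. Let $z_i=\ell_i/(m\tilde p_i)$ and $z_*=\delta^2/(384L)$. Call a node good if $z_i\le z_*$, and bad otherwise. We have to bound the norm of
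$$
\sum_jz_{\omega_j}Q_{\omega_j}-I=\Delta_{\rm g}+\Delta_{\rm b},
$$
where the two terms are the centred contributions of the good and bad nodes. Bounding the norm of a positive semi-definite matrix by its trace gives $\mathbb E\|\Delta_{\rm b}\|\le2\sum_{\rm bad}\ell_i$.

For the good nodes, write $\Delta_{\rm g}=\sum_{j=1}^m(Z_{j1}-\bar Z)$, where the $Z_{jl}$ are independent copies of the contribution of one draw and $\bar Z$ is their mean. Let $n_1,\dots,n_m$ be independent $\mathrm{Poi}(1)$ variables. The matrix
$$
\Delta=\sum_j\sum_{l\le n_j}Z_{jl}-m\bar Z
$$
has the law considered in Lemma A.2, for the good nodes and $\tau=1$. Moreover,
$$
\mathbb E\big[\Delta-\mathbb E[\Delta\mid(n_j)_j]\ \big|\ (Z_{j1})_j\big]=(1-e^{-1})\Delta_{\rm g}.
$$
The Jensen and triangle inequalities give $\mathbb E\operatorname{tr}\Delta_{\rm g}^{2L}\le4^{2L}\,\mathbb E\operatorname{tr}\Delta^{2L}$. By (6) and Markov's inequality,
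$$
\mathbb P(\|\Delta_{\rm g}\|>\delta/2)\le\sum_{\rm good}\ell_i(z_i/z_*)^L .
$$
The conditional probability of failure is therefore at most $\frac4\delta\sum_i\ell_i\min\{1,(z_i/z_*)^L\}$.

Finally, (8) yields
$$
\mathbb E\min\{1,(z_i/z_*)^L\}=\int_0^1\mathbb P(z_i>z_*t^{1/L})\,dt\le2\Big(\frac{12e\kappa}{mz_*}\Big)^{L/2}.
$$
The probability of failure is at most $(8k/\delta)(12e\kappa/(mz_*))^{L/2}$, which is at most $\epsilon$ under the stated condition. ∎

*Proof of Proposition 2.2.* The space $\mathrm{span}(U_k)$ is spanned by the indicators of the components, so a uniqueness set must meet all of them. Their masses under $\tilde p$ follow a Dirichlet law with all parameters equal to $b=L/2$. A given component is missed with probability
$$
q=\prod_{j=0}^{m-1}\frac{(k-1)b+j}{kb+j}.
$$
Two given components are both missed with probability $\prod_j\frac{(k-2)b+j}{kb+j}\le q^2$. By Chebyshev's inequality, the probability that none is missed is at most $1/(kq)$. It remains to note that
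$$
\log\frac1q\le\sum_{j=0}^{m-1}\frac b{(k-1)b+j}\le1+b\log\Big(1+\frac m{(k-1)b}\Big).\qquad∎
$$

## Appendix B - Proof of the theorem in Section 3

We begin with the first stage. Define $Y_1$ by the same formula as $Y_t$, using the final weights $w'$, and let $\Phi_t=\sum_{p=0}^d\operatorname{tr}Y_t^{2p}$.

**Lemma B.1.** *For $t=0,\eta,\dots,1$, we have $\mathbb E\Phi_t\le e^2k$.*

*Proof.* As $\Phi_0=k$, it suffices to show that $\mathbb E\Phi_{t+\eta}\le(1+2\eta)\Phi_t$, conditionally on the previous rounds. We drop the index $t$ and set
$$
H=\sum_{p=0}^dY^{2p},\qquad H'=\sum_{p=0}^d(2p+1)Y^{2p}.
$$
By (3), $\mu_i=R\,\xi_i\,a_i^\top Ha_i$. By (7), $\mathbb E\xi_i^{-j}\le2^j$ for $j\le2d$. Note also that $R\beta^2\ge64$ and $R\beta\ge8$.

We have $Y_{t+\eta}=e^{-\eta}(Y+\Delta)$. Given $\mu$, the matrix $\Delta$ is as in Lemma A.2, with $\tau=\eta/\beta$ and $z_i=\ell_i/(\beta\mu_i)$. We expand each $\operatorname{tr}(Y+\Delta)^{2p}$, apply (5), and sort the terms by their number of blocks. In the terms containing $\Delta$, we take absolute values and use $e^{-2p\eta}\le1$.

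*No block.* Since $2d\eta\le1$, the terms without $\Delta$ contribute
$$
\sum_pe^{-2p\eta}\operatorname{tr}Y^{2p}\le\sum_p(1-p\eta)\operatorname{tr}Y^{2p}.
$$

*One block.* Suppose that $\Delta$ occurs $s\ge2$ times. We parametrise its positions by their cyclic gaps $j_1,\dots,j_s$. For given $p$ and $s$, the one-block terms sum to
$$
\tau\sum_i(\beta\mu_i)^{1-s}\,\frac{2p}s\sum_{j_1+\dots+j_s=2p-s}\ \prod_{\alpha=1}^sa_i^\top Y^{j_\alpha}a_i .
$$
As $2p=\sum_\alpha(j_\alpha+1)$, symmetry allows us to replace $2p/s$ by $j_1+1$. The inequality $2|y|^{2p+1}\le y^{2p}+y^{2p+2}$ gives
$$
\sum_{j=0}^{2d}|Y|^j\preceq2H,\qquad\sum_{j=0}^{2d}(j+1)|Y|^j\preceq2H'.
$$
After summing over $p$ and $s$, the expected contribution is at most
$$
\tau\sum_i2a_i^\top H'a_i\sum_{s=2}^{2d}\mathbb E\Big(\frac2{R\beta\xi_i}\Big)^{s-1}\le\frac{16\eta}{R\beta^2}\operatorname{tr}H'\le\frac\eta4\sum_p(2p+1)\operatorname{tr}Y^{2p}.
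$$

*Several blocks.* Consider a term with $b\ge2$ blocks and $s\ge2b$ occurrences of $\Delta$. Write $z_i=\frac2{R\beta}z_i'$, so that $z_i'\le1/(2\xi_i)$. The quantity $T_{\mathcal P}$ is homogeneous of degree $s-b$ in $z$, and $\tau^b(2/(R\beta))^{s-b}\le\eta^b$. Lemma A.1, with $D=2p-b\le2d$, gives
$$
\mathbb E|\tau^bT_{\mathcal P}|\le\eta^b\Big(\operatorname{tr}|Y|^D+\sum_i\ell_i\,\mathbb E(z_i')^D\Big)\le\eta^b(\Phi+k)\le2\eta^b\Phi .
$$
For each $p$, the positions and their partition can be chosen in at most $(b+1)^{2d}/b!\le4^{db}/b!$ ways. These terms therefore contribute at most
$$
2d\,\Phi\sum_{b\ge2}\frac{(4^d\eta)^b}{b!}\le2d\,16^d\eta^2\,\Phi=\eta\Phi .
$$

The three contributions add up to at most $(1+2\eta)\Phi$. ∎

For the second stage, we need a result of Bandeira, Boedihardjo and van Handel.

**Lemma B.2** (Corollary 2.2 and Lemma 2.5, [20]). *Let $Z=\sum_jg_jZ_j$, where the $g_j$ are independent standard Gaussian variables and the $Z_j$ are fixed real $k\times k$ matrices. Set*
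$$
\sigma^2=\max\Big\{\Big\|\sum_jZ_jZ_j^\top\Big\|,\Big\|\sum_jZ_j^\top Z_j\Big\|\Big\},\qquad v^2=\sup_{\|M\|_{\rm Frob}\le1}\sum_j|\operatorname{tr}(Z_jM)|^2 .
$$
*Then $\mathbb E\|Z\|\le C(\sigma+v\log^{3/2}k)$.*

**Lemma B.3.** *Let $P$ be an orthogonal projector of $\mathbb R^k$ and let $\rho\ge1$. Let $B=\sum_i\mathrm{Poi}(\mu_i)\,a_ia_i^\top/\mu_i$, where the sum runs over a set of nodes satisfying*
$$
\mu_i\ge\rho\max\{\ell_i,\ \Lambda^4\|Pa_i\|^2\}. \tag{9}
$$
*Then $\mathbb E\|P(B-\mathbb EB)\|\le C/\sqrt\rho$.*

*Proof.* We apply (6) with $p=\lceil\Lambda\rceil$ twice. For the vectors $a_i$, we have $z_i=\ell_i/\mu_i\le1$. For the vectors $Pa_i$, we have $z_i=\|Pa_i\|^2/\mu_i\le\Lambda^{-4}\le1/p$. As $\mathbb EB\preceq I$, this gives
$$
\mathbb E\|B\|\le C\Lambda,\qquad\mathbb E\|PBP\|\le C. \tag{10}
$$

Let $B'$ be an independent copy of $B$. List as $b_1,b_2,\dots$ the vectors $a_i/\sqrt{\mu_i}$ drawn in either sample, with multiplicity, and let $\bar B=\sum_jb_jb_j^\top=B+B'$. Given this list, $B-B'$ is distributed as $\sum_j\pm b_jb_j^\top$ with independent uniform signs. Two applications of Jensen's inequality give
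$$
\mathbb E\|P(B-\mathbb EB)\|\le\mathbb E\|P(B-B')\|\le\sqrt{\pi/2}\;\mathbb E\Big\|\sum_jg_jPb_jb_j^\top\Big\|.
$$

By (9), $\|b_j\|^2\le1/\rho$ and $\|Pb_j\|^2\le1/(\rho\Lambda^4)$. For $Z_j=Pb_jb_j^\top$, we also have $|\operatorname{tr}(Z_jM)|\le\|Pb_j\|\,\|M^\top b_j\|$. Hence
$$
\sigma^2\le\frac{\|P\bar BP\|}\rho+\frac{\|\bar B\|}{\rho\Lambda^4},\qquad v^2\le\frac{\|\bar B\|}{\rho\Lambda^4}.
$$
We apply Lemma B.2 conditionally on the list, and conclude with (10). ∎

*Proof of Theorem 3.1.* Fix an absolute constant $\rho$ such that the bound in Lemma B.3 is at most $1/800$. Let $R_0=\max\{e^{100},(e\rho)^2\}$. By construction, $\mathbb Ew_i=1$ if $\ell_i>0$, and $w_i=0$ otherwise.

*Number of nodes.* Since $X=8eY_1/\sqrt R$, Lemma B.1 gives
$$
\mathbb E\operatorname{tr}(2X)^{2d}\le e^2k\,(16e)^{2d}R^{-d}\le e^2k\,R^{-d/2}\le e^2k/K.
$$
The expected number of draws is at most $e^2Rk$ in the first stage and $Rk+e^2k$ in the second. The total is at most $9Rk$, so $|S|\le900Rk$ with probability at least $0.99$.

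*Lower bound on $G(w)$.* Condition on $w'$. Let $P$ project onto the eigenvectors of $G(w')$ with eigenvalues below $1/2$. Then $P\preceq(2X)^{2d}$, so $\|Pa_i\|^2\le a_i^\top(2X)^{2d}a_i$. By (3) and (7), the rate $\mu_i$ of Step 4 violates (9) with probability at most
$$
\Big(\frac{e\rho}R\Big)^{J_1/2}+\Big(\frac{e\rho\Lambda^4}K\Big)^{J_2/2}\le R^{-J_1/4}+K^{-J_2/4}\le\frac1{800k}.
$$
With probability at least $0.99$, the nodes violating (9) thus satisfy $\sum\ell_i\le1/8$.

Condition also on $\mu$, and let $B\preceq G(w'')$ be the contribution of the other nodes. On the event just described, $\|\mathbb EB-I\|\le1/8$. By Lemma B.3, $\|P(B-\mathbb EB)\|\le1/8$ with probability at least $0.99$. When both bounds hold, $\|P(B-I)\|\le1/4$.

For $x\in\mathbb R^k$, let $x_1=Px$ and $x_2=x-x_1$. Since $B\succeq0$,
$$
\begin{aligned}
2x^\top G(w)x&\ge\tfrac12\|x_2\|^2+x_1^\top Bx_1+2x_1^\top Bx_2\\
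&\ge\tfrac12\|x_2\|^2+\tfrac34\|x_1\|^2-\tfrac12\|x_1\|\|x_2\|\ \ge\ \tfrac14\|x\|^2 .
\end{aligned}
$$
Hence (2) holds with probability at least $0.97$.

*Number of filterings.* The first stage uses $8d(d+1)/\eta\le512^d$ filterings. Since $d\le3+16\log\Lambda/\log R$ and $\log R\ge100$,
$$
512^d\le512^3\Lambda^{100/\log R}\le512^3\Big(1+\frac{100\Lambda}{\log R}\Big).
$$
The second stage uses $J_1+(d+1)J_2$ filterings. As $d+1\le4\log K/\log R$, this is also at most $C(1+\Lambda/\log R)$. ∎

## Appendix C - Proof of the theorem in Section 4

Let $n=32m$. We may assume that $k\ge4(L+1)$, since otherwise the bound exceeds $1$ for $C\ge64$. We write $P_E$ for the orthogonal projector onto a subspace $E$.

**The graphs.** Let $V\subset\mathbb R^n$ be a subspace of dimension $k$ containing the constant vector $\mathbf 1$, and set
$$
\mathsf L=nI-\mathbf 1\mathbf 1^\top+I-P_V .
$$
The rows of $\mathsf L$ sum to zero. Its off-diagonal entries lie in $[-3/2,-1/2]$, because those of a projector lie in $[-1/2,1/2]$. It is therefore the combinatorial Laplacian of a connected weighted graph.

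Its eigenvalues are $0$, $n$ and $n+1$, and $\mathrm{span}(U_k)=V$. Every $h(\mathsf L)r$ can be computed from $r$ and $P_Vr$. We may thus assume that each filtering returns $P_Vr$.

**The distributions.** Let $J=\lfloor k/2\rfloor$. Draw independent pairs $(T_j,v_j)$, $j\le J$, where $T_j$ is a uniform set of $2L$ nodes and $v_j$ is a standard Gaussian vector supported on $T_j$. Under $\mathbb P_j$, the space $V$ is uniform among the $k$-dimensional subspaces containing $\mathbf 1,v_1,\dots,v_j$.

For $0<\gamma\le1/n$, we define $\mathbb P_J^\gamma$ in the same way as $\mathbb P_J$, except that the coordinates of $v_J$ outside $T_J$ have variance $\gamma$ instead of $0$. Let $\mathcal S$ be the event that $|S|\le m$ and $S$ meets each of $T_1,\dots,T_{J-1}$.

**Lemma C.1.** *There is an absolute constant $C_1$ such that, for every procedure with $L$ filterings and every $0<\gamma\le1/n$,*
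$$
\mathbb P_J^\gamma(\mathcal S,\ S\cap T_J=\emptyset)\ge q\,\mathbb P_{J-1}(\mathcal S),\qquad q:=\Big(\frac k{C_1m}\Big)^{L/2}. \tag{11}
$$

*Proof.* We condition on the internal randomness of the procedure and on $(T_j,v_j)_{j<J}$. Set
$$
T=T_J,\qquad F=\mathrm{span}(\mathbf 1,v_1,\dots,v_{J-1}),\qquad W=F^\perp .
$$
Let $n'=\dim W$ and $k'=k-\dim F\ge k/2$. Under $\mathbb P_{J-1}$, we have $V=F\oplus V'$, where $V'$ is a uniform $k'$-dimensional subspace of $W$, independent of $T$. We use the following consequence of the log-convexity of $\Gamma$:
$$
\sqrt{x-1/2}\le\frac{\Gamma(x+1/2)}{\Gamma(x)}\le\sqrt x\qquad(x>1/2). \tag{12}
$$

*Step 1: the transcript.* The action of $P_V$ is known on the span of $F$ and of the previous inputs and outputs. We can therefore replace each input by its normalised component orthogonal to this span, or by some unit vector orthogonal to it if that component is zero. The resulting list $\mathcal T$ of $L$ inputs and outputs determines $S$.

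Let $A$ be the span of the outputs $P_Vr$, and let $B$ be the span of the vectors $r-P_Vr$. Under $\mathbb P_{J-1}$, these are orthogonal subspaces of $W$, almost surely of dimension $L$. Given $\mathcal T$, the space $V'$ is the sum of $A$ and of a uniform $(k'-L)$-dimensional subspace of $W\ominus(A\oplus B)$. This follows by induction on the filterings: a new input almost surely lies in neither $V$ nor $V^\perp$, and the conditional law remains invariant under the orthogonal maps of $W$ which fix all inputs and outputs.

*Step 2: change of measure.* Given $T$, the vector $P_Wv_J$ has under $\mathbb P_J^\gamma$ a Gaussian density $\varphi$ on $W$, with covariance $\Sigma\preceq I$. Let $s_j=2\pi^{j/2}/\Gamma(j/2)$ be the area of the unit sphere of $\mathbb R^j$. The direction of $P_Wv_J$ has density
$$
f_T(\theta)=s_{n'}\int_0^\infty\varphi(t\theta)\,t^{n'-1}dt
$$
with respect to the uniform probability on the unit sphere of $W$.

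Under $\mathbb P_{J-1}$, draw $\theta$ uniformly from the unit sphere of $V'$. Then $\theta$ is uniform on the sphere of $W$ and, given $\theta$, the space $V'$ is uniform among those containing $\theta$. Multiplying this joint law by $f_T(\theta)$ thus gives $V'$ its law under $\mathbb P_J^\gamma$. Therefore
$$
\mathbb P_J^\gamma(\mathcal S,\ S\cap T=\emptyset)=\mathbb E_{J-1}\Big[\mathbf 1_{\mathcal S}\,\mathbf 1_{S\cap T=\emptyset}\;\mathbb E_{J-1}[f_T(\theta)\mid\mathcal T,T]\Big]. \tag{13}
$$

*Step 3: comparison with a uniform direction.* Given $\mathcal T$, the vector $\theta$ lies on the sphere of $W\ominus B$. Its law is invariant under the orthogonal maps of $A$ and of $W\ominus(A\oplus B)$, and $\|P_A\theta\|^2$ has law $\mathrm{Beta}(\frac L2,\frac{k'-L}2)$. The uniform law on that sphere has the same invariances, with $\mathrm{Beta}(\frac L2,\frac{n'-2L}2)$ instead.

The density of the first law with respect to the second is thus
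$$
\frac{\Gamma(\frac{k'}2)\,\Gamma(\frac{n'-2L}2)}{\Gamma(\frac{k'-L}2)\,\Gamma(\frac{n'-L}2)}\,\big(1-\|P_A\theta\|^2\big)^{-(n-k-L)/2}\ \ge\ \Big(\frac{k'-L-1}n\Big)^{L/2}\ \ge\ \Big(\frac k{4n}\Big)^{L/2},
$$
where we used (12). The inner expectation in (13) is hence at least $(k/(4n))^{L/2}\bar f_T$, where $\bar f_T$ is the mean of $f_T$ over the sphere of $W\ominus B$.

Let $x$ have density $\varphi$, and let $\Sigma_B$ be the covariance of $P_Bx$ on $B$. Polar coordinates and (12) give
$$
\bar f_T=\frac{s_{n'}}{s_{n'-L}}\int_{W\ominus B}\varphi(y)\|y\|^Ldy\ \ge\ n^{-L/2}(\det\Sigma_B)^{-1/2}\;\mathbb E\big[\|x\|^L\mid P_Bx=0\big]. \tag{14}
$$

*Step 4: averaging over the support.* Fix $\mathcal T$ with $|S|\le m$. The set $T$ avoids $S$ with probability at least $(1-(m+2L)/n)^{2L}\ge2^{-L}$. Given this event, it is uniform in a set of at least $n/2$ nodes. By Markov's inequality, with conditional probability at least $1/2$, we then have both
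$$
\sum_{i\in T}\|P_F\boldsymbol\delta_i\|^2\le\frac L2\qquad\text{and}\qquad\sum_{i\in T}\|P_B\boldsymbol\delta_i\|^2\le\frac{16L^2}n.
$$
Indeed, the means of these sums are at most $4Lk/n\le L/8$ and $4L^2/n$.

For such a set $T$, we have $\operatorname{tr}\Sigma_B\le16L^2/n+\gamma L$. The arithmetic–geometric mean inequality gives $\det\Sigma_B\le(17L/n)^L$.

We also have $\operatorname{tr}\Sigma\ge3L/2$. Conditioning on $P_Bx=0$ subtracts from $\Sigma$ a positive semi-definite matrix of rank $L$ and norm at most $1$. The conditional covariance thus has trace at least $L/2$. A centred Gaussian vector satisfies $\mathbb E\|x\|^4\le3(\mathbb E\|x\|^2)^2$, and hence $(\mathbb E\|x\|)^2\ge\mathbb E\|x\|^2/3$ by Hölder's inequality. The expectation in (14) is therefore at least $(L/6)^{L/2}$, and $\bar f_T\ge102^{-L/2}$.

Inserting these bounds in (13) gives (11) with the factor $2^{-L-1}\big(k/(408n)\big)^{L/2}$. As $n=32m$, this is at least $q$ for a suitable $C_1$. ∎

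*Proof of Theorem 4.1.* We fix the internal randomness of the procedure, and first show that (11) also holds with $\mathbb P_J$ in place of $\mathbb P_J^\gamma$.

As $\gamma\to0$, the law of $(T_1,\dots,T_J,V)$ under $\mathbb P^\gamma_J$ converges weakly to its law under $\mathbb P_J$. To see this, condition on $F$ and $T_J$. If $F$ contains all vectors supported on $T_J$, then $V$ is uniform among the spaces containing $F$ for every $\gamma\ge0$. Otherwise, in the natural coupling, $P_Wv_J$ converges almost surely to a nonzero vector, and the conditional law of $V$ depends continuously on its direction.

The inputs of the procedure and the set $S$ are measurable functions of the previous outputs. We view $S$ as a vertex of the simplex of probability distributions on sets of nodes. Let $\varepsilon>0$. By the theorems of Lusin and Tietze, we can replace all these functions by continuous ones, so that the run is unchanged with probability at least $1-\varepsilon$ under both $\mathbb P_{J-1}$ and $\mathbb P_J$.

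Lemma C.1 applies to the modified procedure. For that procedure, the left-hand side of (11) is the expectation of a bounded continuous function of $(T_1,\dots,T_J,V)$. Letting $\gamma\to0$ and then $\varepsilon\to0$, we obtain
$$
\mathbb P_J(\mathcal S,\ S\cap T_J=\emptyset)\ge q\,\mathbb P_{J-1}(\mathcal S).
$$

Now let $\mathcal E_j$ be the event that $T_j$ is the only one of $T_1,\dots,T_J$ missed by $S$. These $J$ events are disjoint. They have the same probability under $\mathbb P_J$, because the planted pairs are exchangeable and $S$ depends only on $V$. Hence
$$
q\,\mathbb P_{J-1}(\mathcal S)\le\mathbb P_J(\mathcal E_J)\le\frac1J\le\frac3k .
$$

Under $\mathbb P_{J-1}$, the signals $v_1,\dots,v_{J-1}$ are nonzero and bandlimited, so a uniqueness set meets all their supports. The probability of returning a uniqueness set of at most $m$ nodes is therefore at most
$$
\mathbb P_{J-1}(\mathcal S)\le\frac3{kq}\le\frac1k\Big(\frac{9C_1m}k\Big)^{L/2}.
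$$
This bound is preserved by averaging over the internal randomness. It then holds for at least one graph of the family. ∎
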